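# SPURIOUS MAXIMA IN SOURCE SEPARATION: A RIGIDITY THEOREM FOR ANALYTIC CONTRASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kurtosis and the support width are contrasts for blind source separation (BSS) that have no spurious local maxima. We ask which other functionals of the output law share this property. We first show that a non-constant contrast that is convex in each quadrant is necessarily discontinuous. We then consider arbitrary contrasts that are analytic at the Gaussian law, under a weak integrability condition on their influence functions. If such a contrast has no spurious maxima then, near the Gaussian and up to an additive constant, it is an even power of a single cumulant times a positive factor. If it never has more than $M$ of them, it is blind to all nearby sources for which a fixed set of at most $2M+1$ cumulants vanish. Hence every such contrast that detects all non-Gaussian sources has arbitrarily many spurious maxima, already for two strongly log-concave sources.

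## 1. INTRODUCTION

In linear BSS one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown invertible matrix and the sources $s_1,\dots,s_n$ are independent and *white* (zero mean, unit variance) [2]. After whitening, an output of the separating system has the form

$$y=\sum_i w_is_i,\qquad \sum_i w_i^2=1 . \tag{1}$$

Deflation methods extract one source at a time by maximizing a real function $\mathcal C$ of the law of $y$. We call any such function a *contrast*. The last step of a deflation always involves two sources. Up to their signs, the output is then

$$y_\theta=\cos\theta\,s_1+\sin\theta\,s_2,\qquad 0\le\theta\le\pi/2 . \tag{2}$$

A local maximum of $\theta\mapsto\mathcal C(y_\theta)$ in the open quadrant is *spurious*: an ascent method may stop there while the output is still a mixture.

Delfosse and Loubaton [3] proved that the squared kurtosis has no spurious maxima, but it cannot detect sources of zero kurtosis. Sufficient conditions covering other additive contrasts are given in [4, 5]. The entropy detects every non-Gaussian source, but it has spurious optima for multimodal sources [6]. Spurious solutions are also documented for the usual FastICA nonlinearities [7] and for the Wasserstein contrast [8].

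In [1], Vrins, Verleysen and Jutten showed that the opposite of the support width $\|\Omega_y\|$ is convex in each quadrant for bounded sources. For unbounded sources they proposed to measure the width between *pseudo-bounds*, where the density crosses a small threshold. Their simulations suggested that convexity is preserved.

These works either study a given contrast or give sufficient conditions. We derive necessary conditions for contrasts of no prescribed form. The closest characterization we know is Mattner's theorem [9] that continuous additive functionals are linear combinations of cumulants. Here additivity is not assumed, and cumulants emerge from the absence of spurious maxima alone. The proof uses two classical tools: the Hermite expansion near the Gaussian, familiar from [2, 10], and the Newton polygon of a power series.

Section 2 describes mixtures near the Gaussian law. Section 3 treats convex contrasts, gives a general construction of spurious maxima, and proves the main result (Theorem 3). Section 4 gives converse results for any number of sources.

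## 2. MIXTURE DENSITIES NEAR THE GAUSSIAN

Throughout, $\xi$ is a standard normal variable with density $\gamma$, and $He_k$ is the monic Hermite polynomial of degree $k$. We put $h_k(f)\doteq E\{f(\xi)He_k(\xi)\}$.

### 2.1. Sources and their mixtures

**Definition 1 (Perturbations)** *Let $S\doteq\{z\in\mathbb C:|\mathrm{Im}\,z|\le1\}$. The real Banach space $\mathcal E$, with norm $\|f\|\doteq\sup_S|f|$, consists of the functions that are continuous on $S$, holomorphic inside, real on $\mathbb R$, tend to $0$ at infinity, and satisfy $h_0(f)=h_1(f)=h_2(f)=0$.*

For $f$ in the open convex set $\mathcal O\doteq\{f\in\mathcal E: f>-1\text{ on }\mathbb R\}$, the function $(1+f)\gamma$ is a white density. We write $\mathcal C(f)$ for its contrast and $\kappa_k(f)$ for its cumulants, so $\mathcal C(0)$ is the contrast of the Gaussian. When $\|f\|$ is small, Cauchy's estimates show that this density is strongly log-concave, hence unimodal.

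The formal identity $\sum_{k\ge3}\kappa_kt^k/k!=\log(1+\sum_{k\ge3}h_kt^k/k!)$ gives

$$\kappa_k=h_k+\pi_k(h_3,\dots,h_{k-1}),\qquad k\ge3, \tag{3}$$

where $\pi_k$ is a polynomial without constant or linear terms.

For a finite set $J\subset\{3,4,\dots\}$, let $\mathcal E_J\doteq\{f\in\mathcal E:h_j(f)=0\text{ for }j\in J\}$. For $0<\tau\le1$, define

$$P_\tau f(z)\doteq E\{f(\tau z+\sqrt{1-\tau^2}\,\xi)\}.$$

These operators are contractions, and $P_\sigma P_\tau=P_{\sigma\tau}$. As $\tau\to0$, $P_\tau f$ tends pointwise to $h_0(f)=0$.

We also use the *band-limited* functions

$$f(z)=\int\psi(\omega)\,e^{\omega^2/2+i\omega z}\,d\omega,\qquad\psi\in C_c^\infty(\mathbb R),\quad\psi(-\omega)=\overline{\psi(\omega)} . \tag{4}$$

For them $h_k(f)=\int\psi(\omega)(i\omega)^k d\omega$, so any finitely many $h_k(f)$ can be prescribed freely.

**Lemma 1** *(i) The band-limited elements of $\mathcal E_J$ are dense in $\mathcal E_J$.*

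*(ii) We have $h_k\circ P_\tau=\tau^kh_k$. Each $P_\tau$ maps $\mathcal E_J$ onto a dense subspace of $\mathcal E_J$, and $\tau\mapsto P_\tau f$ is norm continuous on $(0,1]$.*

*(iii) If $s_1,s_2$ have densities $(1+f)\gamma$ and $(1+g)\gamma$, then for $0<\theta<\pi/2$ the output $y_\theta$ has density $(1+f_\theta)\gamma$, where $f_\theta\in\mathcal O$ depends continuously on $\theta$ and*

$$\|f_\theta-P_{\cos\theta}f-P_{\sin\theta}\,g\|\le\|f\|\,\|g\| . \tag{5}$$

Proof: (i) Let $\chi$ be an even band-limited function with $\int\chi=1$ and $\chi(0)=1$. Convolve $f\in\mathcal E_J$ horizontally with $\delta^{-1}\chi(\cdot/\delta)$ and multiply by $\chi(\delta z)$. The result is a Schwartz function with compactly supported Fourier transform, so it has the form (4). It tends to $f$ uniformly on $S$ as $\delta\to0$, because $f$ is uniformly continuous and vanishes at infinity. The finitely many constraints $h_j=0$ are restored by adding small multiples of fixed band-limited functions.

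(ii) On (4), $P_\tau$ replaces $\psi$ by $\tau^{-1}\psi(\cdot/\tau)$. This is a bijection of the band-limited elements of $\mathcal E_J$, it multiplies $h_k$ by $\tau^k$, and it is continuous in $\tau$. The claims extend by density.

(iii) By the rotation invariance of the planar Gaussian law,

$$1+f_\theta(z)=E\{[1+f(z\cos\theta-\xi\sin\theta)]\,[1+g(z\sin\theta+\xi\cos\theta)]\}.$$

Expanding the product gives (5). Continuity in $\theta$ follows from the uniform continuity of $f$ and $g$ and their decay at infinity. ∎

### 2.2. Regular contrasts

**Definition 2 (Regular functional)** *A real linear functional $\lambda$ on $\mathcal E$, or on $\mathcal E_J$, is* regular *if $\lambda(f)=\int_Sf\,dm$ for a complex measure $m$ with $\int|z|^kd|m|<\infty$ for all $k\ge0$.*

By Hölder's inequality, $\lambda(f)=E\{G(\xi)f(\xi)\}$ is regular whenever the influence function $G$ satisfies $E|G(\xi)|^q<\infty$ for some $q>1$. In particular, finite variance suffices. The values of $f$ and of its derivatives at a real point are regular by Cauchy's formula.

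**Definition 3 (Regular analytic contrast)** *A contrast is* analytic *if, for small $\|f\|$,*

$$\mathcal C(f)=\mathcal C(0)+\sum_{j\ge1}T_j(f,\dots,f), \tag{6}$$

*where the $T_j$ are symmetric $j$-linear forms with $\|T_j\|\le B^j$ for some $B$. It is* regular *if every functional $T_j(\cdot,f_2,\dots,f_j)$ is regular.*

The class of regular analytic contrasts contains the following.

- Moments, cumulants and expectations $E\{G(y)\}$ with $G$ as above.
- Expectations of bounded kernels in several independent copies of $y$.
- The Shannon and Rényi entropies and the Fisher information, by expanding $\log(1+f)$ and $(1+f)^\alpha$.
- Quantiles and pseudo-bounds. They are analytic by the implicit function theorem, and each of their Taylor terms is a polynomial in finitely many regular functionals.
- Any analytic function of finitely many members of the class.

### 2.3. The rank of a functional

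We will rescale some cumulants separately from the rest of the density. For this purpose, let $X_J\doteq\mathbb R^J\times\mathcal E_J$, so that $X_\emptyset=\mathcal E$, and put

$$P_\tau(a,x)\doteq\big((\tau^ja_j)_{j\in J},\,P_\tau x\big).$$

For $k\ge3$, the *coordinate of order $k$* is $c_k(a,x)\doteq a_k$ if $k\in J$, and $c_k(a,x)\doteq h_k(x)$ otherwise. The coordinates are linearly independent, and $c_k\circ P_\tau=\tau^kc_k$.

A linear functional $\lambda$ on $X_J$ is regular if its restriction to $\mathcal E_J$ is. Its *rank* is the dimension of the span of $\{\lambda\circ P_\tau:0<\tau\le1\}$.

**Lemma 2** *A regular functional on $X_J$ has finite rank $r$ if and only if it is a linear combination of exactly $r$ coordinates, with non-zero coefficients.*

Proof: Such a combination has rank $r$, because distinct powers of $\tau$ are linearly independent.

Conversely, let $\lambda(a,x)=\sum_j\alpha_ja_j+\int x\,dm$ have finite rank. Composition with $P_\tau$ defines a continuous semigroup on the finite-dimensional span of the $\lambda\circ P_\tau$, so it equals $\exp(H\log\tau)$ for a matrix $H$. Hence

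$$\phi(\tau)\doteq\lambda(P_\tau(a,x))$$

is a linear combination of functions $\tau^p(\log\tau)^l$, where $p$ runs over the eigenvalues of $H$. Fix an integer $K\ge3$ larger than all $\mathrm{Re}\,p$. It does not depend on $(a,x)$.

Let $x$ have the form (4). Then

$$\phi(\tau)=\sum_{j\in J}\alpha_ja_j\tau^j+\int\psi(\omega)\Lambda(\tau\omega)\,d\omega,\qquad\Lambda(\omega)\doteq e^{\omega^2/2}\int e^{i\omega z}dm(z). \tag{7}$$

By regularity, $\Lambda$ is infinitely differentiable on $\mathbb R$. Since $\int\psi(\omega)\omega^kd\omega=i^{-k}h_k(x)$, Taylor's formula gives

$$\phi(\tau)=\sum_{3\le k<K}\lambda_kc_k(a,x)\,\tau^k+O(\tau^K),$$

with constants $\lambda_k$ that depend only on $\lambda$. The remainder is a linear combination of functions $\tau^p(\log\tau)^l$ with $\mathrm{Re}\,p<K$. Such a combination is $O(\tau^K)$ as $\tau\to0$ only if it vanishes identically. Taking $\tau=1$ and using Lemma 1(i), we get $\lambda=\sum_k\lambda_kc_k$. ∎

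This gives a simple test on $\mathcal E$. If $\lambda$ has finite rank, then testing the identity $\lambda=\sum\lambda_kh_k$ on the functions (4) shows that $\Lambda$ is a polynomial. For $\lambda(f)=E\{G(\xi)f(\xi)\}$, Fourier inversion then shows that $G$ is a polynomial. Thus *a non-polynomial influence function has infinite rank*.

## 3. CONTRASTS WITH FEW SPURIOUS MAXIMA

### 3.1. Convex contrasts

Convexity in each quadrant is the sufficient condition used in [1]. The next result needs no regularity assumption.

**Theorem 1** *Let $\mathcal C$ be defined on a class of white laws closed under the mixtures (2), and let $\theta\mapsto\mathcal C(y_\theta)$ be convex on $[0,\pi/2]$ for every pair of sources in the class. Let $s,s'$ belong to the class, and let $\delta>0$. Then there are variables $y^{(N)}$ in the class that tend to $s$ in mean square and satisfy*

$$\limsup_{N\to\infty}\mathcal C(y^{(N)})\le\mathcal C(s')+e^{-2\delta/\pi}\big(\mathcal C(s)-\mathcal C(s')\big). \tag{8}$$

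*If $s$ and $s'$ are bounded, the $y^{(N)}$ are uniformly bounded.*

Proof: Put $\theta=\delta/N$, $u_0=s$ and $u_{j+1}=\cos\theta\,u_j+\sin\theta\,s'_j$, where the $s'_j$ are copies of $s'$, independent of each other and of $s$. A convex function lies below its chord, so for large $N$

$$\mathcal C(u_{j+1})-\mathcal C(s')\le(1-2\theta/\pi)\big(\mathcal C(u_j)-\mathcal C(s')\big).$$

This gives (8) for $y^{(N)}\doteq u_N$. Moreover $u_N=(\cos\theta)^Ns+r_N$, where $E\{r_N^2\}=1-(\cos\theta)^{2N}\le\delta^2/N$ and $|r_N|\le\delta\sup|s'|$. ∎

A convex contrast is therefore discontinuous, for convergence in distribution, at every law where it does not attain its minimum. The support width shows how this happens: the perturbation $r_N$ has vanishing power, yet $\|\Omega_{y^{(N)}}\|\to\|\Omega_s\|+\delta\|\Omega_{s'}\|$. No non-constant continuous substitute for the support width is convex.

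### 3.2. Producing spurious maxima

Convexity is more than an ascent method needs, so we now count the spurious maxima themselves.

**Definition 4 (Peaks)** *A function $\phi$ on $(0,\pi/2)$ has at least $M$* peaks *if there are angles $\theta_0<\dots<\theta_{2M}$ in this interval with*

$$\phi(\theta_{2i-1})>\max\{\phi(\theta_{2i-2}),\phi(\theta_{2i})\},\qquad 1\le i\le M .$$

If $\phi$ is continuous, it then has a local maximum in each of the $M$ disjoint intervals $(\theta_{2i-2},\theta_{2i})$, and no continuous ascent starting at $\theta_{2i-1}$ can leave that interval.

Peaks are defined by finitely many strict inequalities. So if a pointwise limit has $M$ peaks, the approximating functions eventually have them too. For the same reason, the examples below can be perturbed so that neither source is Gaussian.

An *arc* in $X_J$ is a curve $\theta\mapsto P_{\cos\theta}x_1+P_{\sin\theta}x_2$ with $x_1,x_2\in X_J$.

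**Lemma 3** *Let $R:X_J\to\mathbb R$ be continuous. Suppose that at some point $x_1$ it has a Gateaux derivative $\lambda$ that is regular and has rank at least $2M$. Then $R$ has at least $M$ peaks along some arc.*

Proof: Choose $\tau_1<\dots<\tau_{2M}$ such that the $\lambda\circ P_{\tau_i}$ are linearly independent. Choose $x$ with $\lambda(P_{\tau_i}x)=1$ for odd $i$ and $\lambda(P_{\tau_i}x)=0$ for even $i$. By dominated convergence, $\lambda(P_\tau x)\to0$ as $\tau\to0$, so there is $\tau_0<\tau_1$ with $\lambda(P_{\tau_0}x)<1$.

For a small fixed $\eta>0$, the numbers

$$R(x_1+\eta P_{\tau_i}x)=R(x_1)+\eta\lambda(P_{\tau_i}x)+o(\eta),\qquad0\le i\le2M,$$

then satisfy the strict inequalities of Definition 4.

Put $\theta_i=\arcsin(\sigma\tau_i)$. Fix $\sigma>0$ so small that every $P_{\cos\theta_i}x_1$ is close to $x_1$. Since $P_\sigma$ has dense range, we can next choose $x_2$ with $P_\sigma x_2$ close to $\eta x$. Then $P_{\sin\theta_i}x_2=P_{\tau_i}P_\sigma x_2$ is close to $\eta P_{\tau_i}x$. By continuity of $R$, the strict inequalities hold along the arc. ∎

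**Theorem 2** *Suppose that there are $d>0$ and a continuous function $Q$ on $\mathcal E$ such that*

$$\varepsilon^{-d}\big(\mathcal C(\varepsilon f_\varepsilon)-\mathcal C(0)\big)\to Q(f)\quad\text{whenever }\varepsilon\downarrow0\text{ and }f_\varepsilon\to f .$$

*Suppose that $Q$ has, at some point, a regular Gateaux derivative of infinite rank. Then for every $M$ there are two sources, arbitrarily close to the Gaussian in $\mathcal E$, for which $\mathcal C(y_\theta)$ has at least $M$ peaks.*

Proof: Take $x_1,x_2$ from Lemma 3 and use the sources $f=\varepsilon x_1$, $g=\varepsilon x_2$. By (5), $\varepsilon^{-d}(\mathcal C(f_\theta)-\mathcal C(0))$ converges pointwise to $Q(P_{\cos\theta}x_1+P_{\sin\theta}x_2)$. ∎

**Corollary 1** *Each of the following contrasts has arbitrarily many spurious maxima for suitable pairs of strongly log-concave sources:*

*(a) the opposite of the pseudo-bound width of [1], for any threshold in $(0,\gamma(0))$;*

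*(b) the FastICA contrast $(E\{G(y)\}-E\{G(\xi)\})^2$ of [11], for any non-polynomial $G$ with $E\{G(\xi)^2\}<\infty$;*

*(c) the negentropy;*

*(d) the total variation distance to the Gaussian;*

*(e) the squared 2-Wasserstein distance to the Gaussian.*

Proof: We apply Theorem 2 and the test that follows Lemma 2.

(a) Write the threshold as $\gamma(x_0)$ with $x_0>0$. For small $f$, the density crosses it exactly twice. Implicit differentiation gives $Q(f)=-(f(x_0)+f(-x_0))/x_0$. Here $\Lambda(\omega)$ is proportional to $e^{\omega^2/2}\cos(\omega x_0)$, which is not a polynomial.

(b) We have $Q(f)=(E\{G(\xi)f(\xi)\})^2$. Where $Q\neq0$, its influence function is a non-zero multiple of $G$.

(c) We have $Q(f)=\frac12E\{f(\xi)^2\}$. Its influence function at $f\ne0$ is $f$, which is not a polynomial.

(d) We have $Q(f)=\frac12E|f(\xi)|$. Its influence function at $f\ne0$ is $\frac12\mathrm{sign}f$, which is bounded and not constant.

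(e) Let $\Gamma$ be the normal distribution function and let $H_f(x)=\int_{-\infty}^xf\gamma$. The squared distance is

$$\int\big[\Gamma^{-1}(\Gamma(x)+H_f(x))-x\big]^2(1+f(x))\,\gamma(x)\,dx .$$

Since $|H_f|\le\|f\|\min(\Gamma,1-\Gamma)$, the bracket is uniformly $O(\|f\|)$. Dominated convergence gives $Q(f)=\int H_f^2/\gamma$. Its influence function at $f\ne0$ has derivative $-2H_f/\gamma$. This derivative tends to $0$ at infinity without vanishing identically, so the influence function is not a polynomial. ∎

### 3.3. Analytic contrasts

Theorem 2 uses only the first non-zero term of the contrast. It says nothing, for instance, about the squared kurtosis corrected by a high power of the negentropy. The main result takes all orders into account.

**Theorem 3 (Rigidity)** *Let $\mathcal C$ be a regular analytic contrast that is not constant near the Gaussian, and let $M\ge0$. Suppose that $\mathcal C(y_\theta)$ has at most $M$ peaks for all pairs of sources in some neighbourhood of $0$ in $\mathcal E$.*

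*Then there are a set $J$ of at most $2M+1$ orders, weights $N_j\ge1$ for $j\in J$, a number $D>0$, and a non-zero polynomial $R$ whose monomials $u^\alpha$ all satisfy $\sum_jN_j\alpha_j=D$, such that*

$$\big|\mathcal C(f)-\mathcal C(0)-R\big((\kappa_j(f))_{j\in J}\big)\big|\le o(1)\,\max_{j\in J}|\kappa_j(f)|^{D/N_j}\quad\text{as }\|f\|\to0 . \tag{9}$$

*In particular, $\mathcal C(f)=\mathcal C(0)$ for every small $f$ whose cumulants of orders $j\in J$ vanish.*

Proof: Put $F\doteq\mathcal C-\mathcal C(0)$.

*Step 1: cumulants as variables.* Let $J$ be any finite set of orders. Choose $e_j\in\mathcal E$, for $j\in J$, with $h_i(e_j)=\delta_{ij}$ for all $i\le\max J$. To $f\in\mathcal E$ associate

$$u\doteq(\kappa_j(f))_{j\in J}\in\mathbb R^J,\qquad v\doteq f-\sum_{j\in J}h_j(f)e_j\in\mathcal E_J .$$

The system (3) is triangular. Hence this map is a bijection onto $X_J$, with inverse

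$$\Phi_J(u,v)=v+\sum_{j\in J}(u_j+q_j)\,e_j .$$

Here each $q_j$ is a polynomial in $u$ and finitely many $h_i(v)$, without constant or linear terms. Substitution in (6) gives an expansion, normally convergent near $0$,

$$F(\Phi_J(u,v))=\sum_{\alpha,i}u^\alpha F_{\alpha,i}(v), \tag{10}$$

where $F_{\alpha,i}$ is a continuous homogeneous polynomial of degree $i$ on $\mathcal E_J$. The derivative of $F_{\alpha,i}$ at any point is a finite combination of functionals $h_k$ and $T_j(\cdot,f_2,\dots,f_j)$, so it is regular.

Given weights $N\in[1,\infty)^J$, assign the degree $N\cdot\alpha+i$ to the term $u^\alpha F_{\alpha,i}$. Let $D$ be the least degree of a non-zero term. The *initial form* $R$ is the sum of the finitely many terms of degree $D$. With $\varepsilon^Na\doteq(\varepsilon^{N_j}a_j)_j$, we have

$$\varepsilon^{-D}F\big(\Phi_J(\varepsilon^Na,\varepsilon x)\big)\to R(a,x)\qquad(\varepsilon\downarrow0), \tag{11}$$

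uniformly on bounded sets. The existence of a finite, not identically zero limit in (11) characterizes $D$ and $R$.

*Step 2: if all $N_j>1$, or if $J=\emptyset$, then $R$ has at most $M$ peaks along every arc of $X_J$.*

Take the sources $f=\Phi_J(\varepsilon^Na,\varepsilon x)$ and $g=\Phi_J(\varepsilon^Na',\varepsilon x')$. Cumulants are additive and homogeneous, so the $u$-variables of $f_\theta$ are exactly

$$\varepsilon^{N_j}\big(a_j\cos^j\theta+a'_j\sin^j\theta\big),\qquad j\in J .$$

Since all $N_j>1$, we have $f=\varepsilon x+o(\varepsilon)$ and $g=\varepsilon x'+o(\varepsilon)$. By (5), the $v$-variable of $f_\theta$ is $\varepsilon(P_{\cos\theta}x+P_{\sin\theta}x')+o(\varepsilon)$. Thus (11) gives

$$\varepsilon^{-D}F(f_\theta)\to R\big(P_{\cos\theta}(a,x)+P_{\sin\theta}(a',x')\big).$$

If the limit had $M+1$ peaks, so would $\mathcal C(y_\theta)$ for all small $\varepsilon$, contrary to the hypothesis.

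*Step 3: under the same condition, $R$ is a polynomial in at most $2M+1$ coordinates $c_k$.*

By Step 2 and Lemma 3, the derivative of $R$ at any point has rank at most $2M+1$. By Lemma 2, it is a combination of at most $2M+1$ coordinates. Choose a point $p_0\in X_J$ where this number is largest, and let $J'$ be the set of orders that occur there.

Let $p_1$ be any other point. The derivative of $R$ at $p_0+t(p_1-p_0)$ is a polynomial in $t$. By interpolation at finitely many values of $t$, it equals $\sum_k\lambda_k(t)c_k$, a finite sum with polynomial coefficients. Outside a finite set of values of $t$, every $\lambda_k$ that is not identically zero is non-zero. By the choice of $p_0$, only the orders in $J'$ can occur.

So every derivative of $R$ lies in the span of $\{c_k:k\in J'\}$. Hence $R$ is a polynomial in these coordinates, and it depends on each of them.

*Step 4: enlarging the set of variables.* Call $(J,N)$ *adapted* if its initial form is a polynomial in $u$ alone that depends on every $u_j$.

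In the situation of Step 3, suppose that $J'\supset J$. Extend $N$ to $N'$ by giving weight $1$ to the orders in $J'\setminus J$. We claim that $(J',N')$ is adapted.

Let $e'_k$ be the functions chosen for $J'$, and take $(a,x)\in X_{J'}$. Then

$$\Phi_{J'}(\varepsilon^{N'}a,\varepsilon x)=\varepsilon\tilde x+o(\varepsilon),\qquad\tilde x\doteq x+\sum_{k\in J'\setminus J}a_ke'_k\in\mathcal E_J .$$

In the variables attached to $J$, this point has $u_j=\varepsilon^{N_j}a_j$ and $v=\varepsilon\tilde x+o(\varepsilon)$. By (11), the initial form of $(J',N')$ is therefore $R((a_j)_{j\in J},\tilde x)$. Since $h_k(\tilde x)=a_k$ for $k\in J'\setminus J$, this is a polynomial in $a$ alone that depends on every $a_k$, $k\in J'$. The claim follows.

Applying Steps 3 and 4 with $J=\emptyset$ yields a first adapted pair, with between $1$ and $2M+1$ orders.

*Step 5: the Newton polygon.* Among the adapted pairs with at most $2M+1$ orders, take one, $(J,N)$, with $|J|$ largest. Let $D$ and $R$ be its degree and initial form. We claim that

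$$N\cdot\alpha\ge D\quad\text{for every non-zero term of (10).} \tag{12}$$

Suppose that some non-zero term has $N\cdot\alpha<D$. It does not belong to $R$, which involves $u$ alone, so $N\cdot\alpha+i>D$. Define

$$t\doteq\min\frac{i}{D-N\cdot\alpha},$$

the minimum being over all such terms. Only finitely many $\alpha$ are involved, so the minimum is attained and $t>1$.

For the weights $tN$, every non-zero term has degree at least $tD$. Equality holds exactly for the terms of $R$ and for the terms that attain the minimum, which have $i\ge1$. Thus the new initial form reduces to $R(u)$ at $v=0$, so it depends on every $u_j$, and it also depends on $v$.

All the weights $tN_j$ exceed $1$, so Step 3 applies. It gives a set $J'$ that strictly contains $J$ and has at most $2M+1$ elements. Step 4 turns it into an adapted pair, which contradicts the choice of $J$. This proves (12).

*Step 6: conclusion.* The set $\{\alpha:N\cdot\alpha\ge D\}$ has finitely many minimal elements $\beta$ for the componentwise order, and they include all $\alpha$ with $N\cdot\alpha=D$. By (12), the terms of (10) can be grouped as

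$$F=\sum_\beta u^\beta U_\beta(u,v), \tag{13}$$

with each $U_\beta$ analytic near $0$. Then $R=\sum_{N\cdot\beta=D}U_\beta(0)u^\beta$. With $\rho\doteq\max_j|u_j|^{1/N_j}$ we have $|u^\beta|\le\rho^{N\cdot\beta}$, and (9) follows. ∎

**Corollary 2 (Contrasts without spurious maxima)** *Let $\mathcal C$ be regular analytic and not constant near the Gaussian. If it has no peaks for sources near the Gaussian, then there are integers $k\ge3$ and $m\ge1$ such that, in a neighbourhood of the Gaussian,*

$$\mathcal C=\mathcal C(0)+\kappa_k^{2m}\,U,\qquad U\text{ analytic and positive.} \tag{14}$$

Proof: For $M=0$ we have $J=\{k\}$, and (13) reads $F=\kappa_k^dU$ with $U(0)\ne0$. The lowest Taylor term of $F$ is $U(0)h_k^d$. Along the arc with $x_1=x_2=x$ it equals

$$U(0)\,h_k(x)^d\,(\cos^k\theta+\sin^k\theta)^d .$$

This has a peak at $\pi/4$ whenever $U(0)h_k(x)^d<0$. Step 2 with $J=\emptyset$ excludes this, so $d$ is even and $U(0)>0$. ∎

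For example, the moment index $\kappa_3^2+\kappa_4^2/4$ of [10] has spurious maxima, although neither of its two terms has any peak.

**Corollary 3 (Trapped or blind)** *For a regular analytic contrast, at least one of the following holds.*

*(a) The number of spurious maxima is unbounded over pairs of strongly log-concave sources.*

*(b) There is a finite set $J$ such that $\mathcal C(f)=\mathcal C(0)$ for every small $f$ in $Z_J\doteq\{f\in\mathcal O:\kappa_j(f)=0\text{ for }j\in J\}$. If $\mathcal C$ is analytic at every point of $\mathcal O$, this equality holds on all of $Z_J$.*

*In particular, (a) holds whenever $\mathcal C$ distinguishes every non-Gaussian source from the Gaussian.*

Proof: If (a) fails, then either $\mathcal C$ is constant near $0$ or Theorem 3 applies. This gives the local part of (b). The last assertion follows because $Z_J$ contains every small $f$ with $h_i(f)=0$ for $i\le\max J$.

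For the global part, note that $v\mapsto\Phi_J(0,v)$ parametrizes $Z_J$ analytically by an open subset of $\mathcal E_J$. By the identity theorem, it suffices to join any $f\in Z_J$, within $Z_J$, to points of arbitrarily small norm.

The path $\tau\mapsto P_\tau f$ stays in $Z_J$, since $\kappa_j(P_\tau f)=\tau^j\kappa_j(f)$. For small $\tau$, the numbers $h_i(P_\tau f)$ with $i\le\max J$ are small, so they are also the coefficients of some $f'\in\mathcal E$ of small norm. The segment from $P_\tau f$ to $f'$ stays in $Z_J$, by (3) and the convexity of $\mathcal O$. ∎

The bound $2M+1$ has the right order of growth. The contrast $\kappa_3+\dots+\kappa_{r+2}$ is a trigonometric polynomial of degree at most $r+2$ in $\theta$, so it has at most $r+2$ peaks. It vanishes on $Z_J$ near $0$ only if $J$ contains all of its $r$ orders.

## 4. CONVERSE RESULTS FOR ANY NUMBER OF SOURCES

We now show that neither the factor $U$ in (14) nor the regularity assumption can be removed.

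**Proposition 1** *Let $p>2$, and let $\kappa$ be a functional with $\kappa(au+bv)=a^p\kappa(u)+b^p\kappa(v)$ for independent centred $u,v$ and $a,b\ge0$. Let $G$ be twice continuously differentiable with $|G''|\le\min(1,p-2)/8$. For any number of sources, the contrast*

$$\mathcal C(y)=\kappa(y)^2\exp\big(2E\{G(y)\}\big)$$

*has no local maximum at a mixing vector $\mathbf w$ where $\kappa(y)\ne0$.*

Proof: Take $i$ with $0<|w_i|<1$ and restrict $\mathcal C$ to the great circle through $\mathbf w$ and the $i$-th axis. This reduces the claim to the two-source case (2). Put $\eta=\min(1,p-2)/2$.

Let $\ell(\theta)=E\{G(y_\theta)\}$. Then

$$\ell''=E\{G''(y_\theta)(\partial_\theta y_\theta)^2\}-E\{y_\theta(G'(y_\theta)-G'(0))\},$$

so $|\ell''|\le\eta/2$. By independence, $\ell'(0)=\ell'(\pi/2)=0$. Hence

$$|\ell'|\le\tfrac\eta2\min(\theta,\tfrac\pi2-\theta)\le\eta\sin\theta\cos\theta .$$

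Let $g(\theta)=\kappa(y_\theta)=a\cos^p\theta+b\sin^p\theta$. Where $g\neq0$, put $\Delta=p\,(b\sin^{p-2}\theta-a\cos^{p-2}\theta)/g$. Differentiation gives

$$g'/g=\Delta\sin\theta\cos\theta,\qquad g''/g=p(p-2)+(p-1)\Delta\cos2\theta .$$

At a critical point of $\frac12\log\mathcal C=\log|g|+\ell$, we therefore have $|\Delta|\le\eta$. The second derivative there is at least

$$p(p-2)-(p-1)\eta-\eta^2/4-\eta/2\ \ge\ p(p-2)/2>0 .\qquad∎$$

The points where $\kappa(y)=0$ are global minima, so these contrasts have no peaks. For $\kappa=\kappa_k$, they have the form (14) with a factor $U$ that need not be a function of $\kappa_k$.

Non-integer orders also occur. For a centred sub-Gaussian $y$, put $K_y(t)\doteq\log E\{e^{ty}\}+\log E\{e^{-ty}\}$ and

$$\mu_p(y)\doteq\int_0^\infty\big(K_y(t)-t^2E\{y^2\}\big)\,t^{-p-1}dt,\qquad2<p<4 . \tag{15}$$

**Proposition 2** *The contrast $\mu_p^2$ is analytic. For any number of sub-Gaussian sources, it has no spurious maximum where it is non-zero. For $p\ne3$ it is not of the form (14).*

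Proof: The integrand is additive over independent summands, and a change of variable gives $\mu_p(ay)=|a|^p\mu_p(y)$. So Proposition 1 applies with $G=0$.

For the density $(1+f)\gamma$ we have $E\{e^{ty}\}=e^{t^2/2}(1+Wf(t))$, where $Wf(t)\doteq E\{f(t+\xi)\}$. Since $(Wf)^{(k)}(0)=h_k(f)$, Cauchy's estimates give

$$|Wf(t)|\le\|f\|\min(1,|t|^3),\qquad|Wf(t)+Wf(-t)|\le2\|f\|\min(1,t^4).$$

Expanding the logarithms in (15) shows that $\mu_p$ is analytic, with linear term

$$L_p(f)=\int_0^\infty\big(Wf(t)+Wf(-t)\big)\,t^{-p-1}dt .$$

By (4), there is $f\in\mathcal E$ with $Wf(t)=t^4\chi(t)^2$, where $\chi\neq0$ is band-limited. Hence $L_p\ne0$. Also $WP_\tau f(t)=Wf(\tau t)$, so $L_p\circ P_\tau=\tau^pL_p$.

If (14) held, comparing lowest Taylor terms would make $L_p$ proportional to $h_k$, which forces $p=k$. ∎

This family connects the two classical contrasts. For bounded $y$, formula (15) is the analytic continuation of the Mellin transform $\int_0^\infty K_y(t)t^{-p-1}dt$, which converges for $1<p<2$ (see [12] for this standard construction). Since $K_y(t)/t\to\|\Omega_y\|$, the transform multiplied by $p-1$ tends to the support width as $p\downarrow1$. At the other end, $(4-p)\mu_p(y)\to\kappa_4(y)/12$ as $p\uparrow4$.

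## 5. DISCUSSION AND CONCLUSION

The drawbacks of the two classical contrasts without spurious maxima are unavoidable. A convex contrast must react to perturbations of vanishing power, as the support width does (Theorem 1). A regular analytic contrast without spurious maxima must be blind wherever one fixed cumulant vanishes near the Gaussian, as the kurtosis is (Corollary 2). Tolerating $M$ spurious maxima allows at most $2M+1$ cumulants (Theorem 3). Multimodality plays no role in these obstructions, and they rule out the pseudo-bound extension of [1] for every small threshold.

The results have three limits.

First, smoothness matters. On laws with all moments, the non-smooth contrast $\sup_{k\ge3}2^{-k}\min(1,|\kappa_k|)$ vanishes only at the Gaussian. It has no peaks, because a peak of the supremum would be a peak of one of its terms.

Second, the peaks of Lemma 3 lie at fixed mixing angles as the sources approach the Gaussian, but these angles may be small and the peaks shallow. We make no claim about the size of their basins of attraction.

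Third, only contrasts of a single output are covered. Criteria that depend on all outputs at once would need a different analysis.
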